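\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{condition}{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sd}{\mathcal{S}^{d-1}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\noise}{\bm{\epsilon}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\V}{\mathbf{V}}
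\newcommand{\W}{\mathbf{W}_0}
\newcommand{\KRF}{K^{\mathrm{RF}}}
\newcommand{\KTwo}{K^{\mathrm{Two}}}
\newcommand{\KThree}{K^{\mathrm{Three}}}
\newcommand{\fl}{\hat f^{\ell_2}}
\newcommand{\learn}{\mathcal{F}^{\ell_2}_{(3)}}
\newcommand{\lmin}{\lambda_{\min}}

\title{On the Generalization Bound for the Overfitted Three-Layer\\
Neural Tangent Kernel Model: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the bound of Ju, Lin and
Shroff on the test error of the overfitted 3-layer NTK model, with all of its
explicit constants. The original proof uses more than thirty lemmas. Ours
compares the finite network with its infinite-width limit only once, through a
fourth-moment bound on a single value of the kernel. It needs no uniform
convergence and no estimate of the smallest angle between random features. The
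argument also gives a stronger bound under a weaker condition. In particular,
the dependence on the width $p_1$ of the first hidden-layer improves from
$\sqrt[4]{(\log p_1)/p_1}$ to $1/\sqrt{p_1}$, so both hidden-layers enter with
the same exponent.
\end{abstract}

\section{Introduction}

The neural tangent kernel (NTK) model \citep{jacot} replaces a wide neural
network by its linearization at the initial weights. It gives a tractable way to
ask why a network that interpolates its training data can still predict well.
For the min-$\ell_2$-norm interpolant, \citet{ju21} bounded the test error of
the 2-layer model at finite width. \citet{ju22} then treated a 3-layer model in
which the middle layer is trained. Their main theorem is explicit in the sample
size $n$, the input dimension $d$, and the widths $p_1$ and $p_2$ of the two
hidden-layers.

The proof of that theorem takes five appendices, four propositions and more than
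thirty lemmas. Much of its length comes from controlling the random first layer
three separate times. It is controlled uniformly over all pairs of inputs, by
Rademacher complexity, to approximate the ground-truth. It is controlled again
to bound the smallest angle between hidden-layer outputs, and once more to
normalize the Gram matrix. This raises two questions. Can one estimate do all of
this work? And are the different exponents of $p_1$ and $p_2$ in the bound
needed? We show that one estimate suffices, and that it makes the exponents
equal.

\textbf{Using a Single Finite-Width Estimate:} For each \emph{fixed} pair of
inputs, the finite-width kernel is within $2/\sqrt{p_1}+1/\sqrt{p_2}$ of its
limit in $L^4$ (Proposition~\ref{prop.kernel}). The only nonlinear quantity
involved is the angle between two outputs of the first hidden-layer. We read it
off the triangle that they form with the origin, whose squared sides are sample
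means. A moment bound can be integrated against the ground-truth and summed over
the Gram matrix, so no supremum over inputs is needed. The estimate is also
accurate enough that the minimum eigenvalue has to be bounded only for the
limiting kernel, which contains no random weights.

\textbf{Recovering and Improving the Bound:} Five events, each failing with
probability at most $1/q^2$, then give Theorem~\ref{th.new}. A comparison of
constants gives the theorem of \citet{ju22} on its whole range of parameters.
Beyond calculus, we use only textbook facts: the inequalities of Markov,
Cauchy--Schwarz and Minkowski, and the matrix theorems of Schur, Gershgorin and
Weyl.

The closest work is \citet{ju22}, which contains the only earlier proof of the
theorem that we know of. We keep its decomposition of the test error, which comes
from \citet{ju21} and uses the sampling argument of Maurey \citep{pisier}. Our
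eigenvalue bound keeps a diagonally dominant tail of a power series. This is the
method of \citet{panigrahi} and \citet{satpathi}, which \citet{ju22} also use;
see \citet{becchetti} for a recent account. We only shorten the calculation and
apply it to the limiting kernel. Passing from a limiting Gram matrix to a finite
one by entrywise estimates is standard \citep{du}, as is using the separation of
uniform samples \citep{ju22,karhadkar}. Concentration of deep ReLU tangent
kernels at the rate $(\text{width})^{-1/2}$, up to logarithms, is also known
\citep{buchanan,terjek}. In particular, the idea of controlling norms and
distances of activations in place of their cosines appears in \citet{terjek}.
Those two papers treat Gaussian networks of arbitrary depth by much longer
arguments and leave constants unspecified, so they do not give the explicit
theorem considered here. Our contribution is an elementary, explicit moment
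version of this concentration, and the observation that it replaces the whole
finite-width analysis of \citet{ju22}. Everything we use from these works is
proved below.

\section{System Model}\label{sec.model}

We use the model of \citet{ju22}. The inputs $\X_1,\dots,\X_n$ lie on the unit
sphere $\sd\subset\R^d$. The vector of labels is $f(\X)+\noise$, where $f$ is the
ground-truth and $\noise\in\R^n$ is the noise. Here, for any function $h$, we
write $h(\X)$ for the vector with entries $h(\X_i)$. The bottom-layer weights are
$\V[1],\dots,\V[p_1]\in\R^d$, and the initial middle-layer weights are
$\W[1],\dots,\W[p_2]\in\R^{p_1}$. Throughout, $d\ge2$ and $p_1\ge2$, as the
statement of Theorem~\ref{th.old} below requires in any case.

\begin{assumption}\label{as.uniform}
All $\X_i$, $\V[j]$ and $\W[k]$ are independent. The $\X_i$ and $\V[j]$ have the
uniform law $\mu$ on $\sd$, and the $\W[k]$ are uniform on $\mathcal S^{p_1-1}$.
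\end{assumption}

Let $\sigma(t):=\max\{t,0\}$. For $\bx\in\R^d$, define the output
$\bu_{\bx}\in\R^{p_1}$ of the first hidden-layer and the NTK feature vector
$\bphi_{\bx}\in\R^{p_1p_2}$ by
\begin{align}\label{eq.features}
\bu_{\bx}:=\frac{1}{\sqrt{p_1}}\Big(\sigma(\bx^T\V[j])\Big)_{j=1}^{p_1},
\qquad
\bphi_{\bx}:=\frac{1}{\sqrt{p_2}}
\Big(\mathsf 1_{\{\bu_{\bx}^T\W[k]>0\}}\,\bu_{\bx}\Big)_{k=1}^{p_2}.
\end{align}
We write $\|\cdot\|$ for the Euclidean norm and the spectral norm. For
$\bx\in\sd$ we have $\|\bphi_{\bx}\|\le\|\bu_{\bx}\|\le1$. Let $\Phi$ be the
matrix with rows $\bphi_{\X_i}^T$. If $\Phi\Phi^T$ is invertible, the
min-$\ell_2$-norm interpolant is
\begin{align}\label{eq.solution}
\fl(\bx)=\bphi_{\bx}^T\Phi^+\big(f(\X)+\noise\big),
\qquad \Phi^+:=\Phi^T(\Phi\Phi^T)^{-1}.
\end{align}
The features in \citet{ju22} are $\sqrt{p_1p_2}\,\bphi_{\bx}$. This factor
cancels in Eq.~\eqref{eq.solution}, so the trained model is the same.

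\section{Generalization Performance}

We first recall the ground-truth functions under study. We then state the
original bound and the stronger one that we prove, and compare the two.

\subsection{The set of ground-truth functions}

For $t\in[-1,1]$, let
\begin{align*}
\KRF(t)&:=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{2\pi d},\qquad
\KTwo(t):=t\,\frac{\pi-\arccos t}{2\pi},\\
\KThree(t)&:=\frac{\KTwo\big(2d\,\KRF(t)\big)}{2d}.
\end{align*}

\begin{definition}[learnable set]
The set $\learn$ consists of the functions
$f_g(\bx):=\int_{\sd}\KThree(\bx^T\bz)g(\bz)\,d\mu(\bz)$, where
$g:\sd\to\R$ is bounded and measurable.
\end{definition}

Norms of $g$ are taken with respect to $\mu$, so that
$\|g\|_1\le\|g\|_2\le\|g\|_\infty$.

\subsection{Two upper bounds on the generalization error}

The original bound is expressed through the quantities
\begin{align*}
C&:=\frac{\pi-1}{4\pi}\min\left\{\frac12,\
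\Big(\frac{(d-1)^2}{8d}\Big)^{\frac1{d-1}}(qn)^{-\frac4{d-1}}\right\},
\qquad Q:=8d\sqrt{\frac{2(d+1)\log(p_1+1)}{p_1}},\\
J&:=\frac1{16\pi d}\sqrt{\frac{C}{\log(4n)}}
-\left(qn^2\sqrt{\frac{2d}{p_1}}+\frac{q^2n^3d}{p_1}+\frac{qn^2}{\sqrt{p_2}}\right).
\end{align*}

\begin{condition}\label{cond.old}
$9dQ\le1$, \ $p_1\ge\big(10dnq\sqrt{2d}/C\big)^2$, \ and $J>0$.
\end{condition}

The following is Theorem~3 of \citet{ju22}, the precise form of their Theorem~1.

\begin{theorem}[Ju, Lin and Shroff]\label{th.old}
Let $f=f_g\in\learn$, $\bx\in\sd$ and $q>0$, and assume
Condition~\ref{cond.old}. With probability at least
$1-\frac{10}{q^2}-\frac{2d^2}{(p_1+1)e^{d+1}}$ over $\V,\W,\X$,
\begin{align*}
|\fl(\bx)-f(\bx)|\le\frac{q\|g\|_\infty}{\sqrt n}+\frac{q\|g\|_1}{\sqrt{p_2}}
+\sqrt{\frac Qd}\,\|g\|_1
+\frac{\sqrt n\,\|g\|_1\Big(\frac q{\sqrt{p_2}}+\sqrt{\frac Qd}\Big)+\|\noise\|}{\sqrt J}.
\end{align*}
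\end{theorem}

We obtain it from a stronger statement. Define
\begin{align}\label{eq.parameters}
\eta:=\frac2{\sqrt{p_1}}+\frac1{\sqrt{p_2}},\qquad
\delta:=(qn)^{-\frac2{d-1}},\qquad
\lambda:=\frac{\delta}{16\pi d\sqrt{2\log(2n)}},\qquad
\Lambda:=\lambda-\sqrt q\,n\eta.
\end{align}

\begin{theorem}\label{th.new}
Let $f=f_g\in\learn$, $\bx\in\sd$ and $q\ge1$, and assume $\Lambda>0$. With
probability at least $1-5/q^2$ over $\V,\W,\X$, the matrix $\Phi\Phi^T$ is
invertible and, for every $\noise\in\R^n$,
\begin{align}\label{eq.new}
|\fl(\bx)-f(\bx)|\le\frac{q\|g\|_2}{\sqrt n}+\sqrt q\,\eta\,\|g\|_1
+\frac{\sqrt{qn}\,\eta\,\|g\|_1+\|\noise\|}{\sqrt\Lambda}.
\end{align}
\end{theorem}

Appendix~\ref{app.old} deduces Theorem~\ref{th.old} from Theorem~\ref{th.new},
and Appendices~\ref{app.new} to~\ref{app.eig} prove Theorem~\ref{th.new}. By
conditioning, both theorems also hold for a random test input that is
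independent of $\V,\W,\X$.

\subsection{Interpretations of the improved bound}

\textbf{Order of each term:} Fix $d$ and $q$, let $n\ge2$, and take the widths so
large that $\Lambda\ge\lambda/2$. Since $\Lambda\le1$, the second term of
Eq.~\eqref{eq.new} is at most the third, and the test error is at most
\begin{align}\label{eq.order}
O\Big(\frac{\|g\|_2}{\sqrt n}\Big)
+\left(\frac{\|g\|_1}{\sqrt{p_2}}+\frac{\|g\|_1}{\sqrt{p_1}}
+\frac{\|\noise\|}{\sqrt n}\right)
\cdot O\Big(n^{\frac1{d-1}+\frac12}\sqrt[4]{\log n}\Big).
\end{align}
This contains the simplified Theorem~1 of \citet{ju22}. That statement has
$\|g\|_\infty$ in place of $\|g\|_2$, has $\sqrt[4]{(\log p_1)/p_1}$ in place of
$1/\sqrt{p_1}$, and has $O(n^{\frac2{d-1}+\frac12}\sqrt{\log n})$ as its last
factor.

\textbf{The two widths have the same exponent:} The fourth root in
Theorem~\ref{th.old} arises from estimating a cosine and then applying $\arccos$,
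which is only $\frac12$-H\"older near $1$. An acute angle is, however, a
Lipschitz function of its chord, so estimating the chord avoids this loss. The
gap between the two exponents is therefore a product of the original proof. Since
Eq.~\eqref{eq.order} is only an upper bound, it does not rule out the advantage
of a wide second hidden-layer that \citet{ju22} observe in simulations.

\section{Conclusion}

We proved the generalization bound for the overfitted 3-layer NTK model from one
pointwise moment estimate and one eigenvalue bound at infinite width. The same
argument gives the rate $1/\sqrt{p_1}$ in the first hidden-layer. We have not
addressed (i) whether the factor that multiplies the noise must grow with $n$, or
(ii) whether an equally short proof exists when all layers are trained.

\appendix

\section{Proof of Theorem~\ref{th.old}}\label{app.old}

If $q<1$, the stated probability is negative and there is nothing to prove. Let
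$q\ge1$, so that $\delta\le1$. Since $(d-1)^2/(8d)\le d-1\le2^{d-1}$, we have
$C\le\delta^2/2$. Hence the first term of $J$ is at most $\lambda$. Since
$2\le\sqrt{2d}$, we also have
$\sqrt q\,n\eta\le qn^2\sqrt{2d/p_1}+qn^2/\sqrt{p_2}$. Thus $\Lambda\ge J>0$,
and Theorem~\ref{th.new} applies.

Condition~\ref{cond.old} and $C\le\frac12$ give $q\le\sqrt{p_1}$, and the
definition of $Q$ gives $Q/d\ge8/\sqrt{p_1}$. Therefore
\begin{align*}
\sqrt q\,\eta\le\frac{2}{\sqrt[4]{p_1}}+\frac q{\sqrt{p_2}}
\le\sqrt{\frac Qd}+\frac q{\sqrt{p_2}}.
\end{align*}
Substituting this, $\Lambda\ge J$ and $\|g\|_2\le\|g\|_\infty$ into
Eq.~\eqref{eq.new} gives the bound of Theorem~\ref{th.old}. It holds with
probability at least $1-5/q^2$, which is more than required. \qed

\section{Proof of Theorem~\ref{th.new}}\label{app.new}

For a random variable $Z$, write $\|Z\|_{L^4}:=(\E Z^4)^{1/4}$. Let $\mathbf K$
be the $n\times n$ matrix with entries $\KThree(\X_i^T\X_j)$. We use two
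propositions, proved in Appendices~\ref{app.kernel} and~\ref{app.eig}. The first
involves only the weights, and the second only the data.

\begin{proposition}\label{prop.kernel}
For all $\bx,\bz\in\sd$, we have
$\big\|\bphi_{\bx}^T\bphi_{\bz}-\KThree(\bx^T\bz)\big\|_{L^4}\le\eta$.
\end{proposition}

\begin{proposition}\label{prop.eig}
For $q\ge1$, we have $\lmin(\mathbf K)\ge\lambda$ with probability at least
$1-1/q^2$.
\end{proposition}

\textbf{Step 1: decompose the error.} Define
\begin{align*}
\bw_*:=\int_{\sd}g(\bz)\bphi_{\bz}\,d\mu(\bz),\qquad
\bar{\bw}:=\frac1n\sum_{i=1}^n g(\X_i)\bphi_{\X_i},\qquad
r(\by):=f(\by)-\bphi_{\by}^T\bw_*.
\end{align*}
Suppose that $\Phi\Phi^T$ is invertible. Then $\mathbf I-\Phi^+\Phi$ is an
orthogonal projection that annihilates the row space of $\Phi$, which contains
$\bar{\bw}$. Substituting $f(\X)=\Phi\bw_*+r(\X)$ into Eq.~\eqref{eq.solution}
gives
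\begin{align*}
\fl(\bx)-f(\bx)=\bphi_{\bx}^T(\mathbf I-\Phi^+\Phi)(\bar{\bw}-\bw_*)-r(\bx)
+\bphi_{\bx}^T\Phi^+\big(r(\X)+\noise\big).
\end{align*}
Since $\|\bphi_{\bx}\|\le1$ and $\|\Phi^+\|=\lmin(\Phi\Phi^T)^{-1/2}$, we get
\begin{align}\label{eq.decomposition}
|\fl(\bx)-f(\bx)|\le\|\bar{\bw}-\bw_*\|+|r(\bx)|
+\frac{\|r(\X)\|+\|\noise\|}{\sqrt{\lmin(\Phi\Phi^T)}}.
\end{align}

\textbf{Step 2: estimate the sampling error.} Given the weights, $\bar{\bw}$ is
an average of $n$ i.i.d.\ vectors with mean $\bw_*$ and mean squared norm at most
$\|g\|_2^2$. Hence $\E\|\bar{\bw}-\bw_*\|^2\le\|g\|_2^2/n$. By Markov's
inequality, the bound
\begin{align}\label{eq.sampling}
\|\bar{\bw}-\bw_*\|\le q\|g\|_2/\sqrt n
\end{align}
fails with probability at most $1/q^2$.

\textbf{Step 3: estimate the finite-width errors.} For each $\by\in\sd$,
Minkowski's integral inequality and Proposition~\ref{prop.kernel} give
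\begin{align*}
\|r(\by)\|_{L^4}\le\int_{\sd}
\big\|\KThree(\by^T\bz)-\bphi_{\by}^T\bphi_{\bz}\big\|_{L^4}\,|g(\bz)|\,d\mu(\bz)
\le\eta\|g\|_1.
\end{align*}
The data are independent of the weights. Conditioning on $\X$, we see that each
entry of $r(\X)$ has $L^4$ norm at most $\eta\|g\|_1$, and each entry of
$\Phi\Phi^T-\mathbf K$ has $L^4$ norm at most $\eta$.

If a random vector $\bm Z$ has $N$ entries, each of $L^4$ norm at most $\beta$,
then $\E\|\bm Z\|^4\le N\sum_i\E Z_i^4\le N^2\beta^4$. By Markov's inequality,
$\Prob\{\|\bm Z\|>\sqrt{qN}\,\beta\}\le1/q^2$. Taking $N=1$, $n$ and $n^2$, each
of the three bounds
\begin{align}\label{eq.width}
|r(\bx)|\le\sqrt q\,\eta\|g\|_1,\qquad
\|r(\X)\|\le\sqrt{qn}\,\eta\|g\|_1,\qquad
\|\Phi\Phi^T-\mathbf K\|_F\le\sqrt q\,n\eta
\end{align}
fails with probability at most $1/q^2$. Here $\|\cdot\|_F$ is the Frobenius norm.

\textbf{Step 4: combine the estimates.} With probability at least $1-5/q^2$, we
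have Eq.~\eqref{eq.sampling}, Eq.~\eqref{eq.width} and the event of
Proposition~\ref{prop.eig}. None of these involves $\noise$. By Weyl's inequality,
they imply
\begin{align*}
\lmin(\Phi\Phi^T)\ge\lmin(\mathbf K)-\|\Phi\Phi^T-\mathbf K\|_F\ge\Lambda>0.
\end{align*}
So $\Phi\Phi^T$ is invertible, and Eq.~\eqref{eq.decomposition} gives
Eq.~\eqref{eq.new}. \qed

\section{Useful Notations and Lemmas}\label{app.lemmas}

We record three elementary facts. The formulas in the second are those of
\citet{cho}.

\begin{lemma}\label{le.mean}
If $\bar\xi$ is the average of $p$ i.i.d.\ variables with values in $[0,B]$, then
$\|\bar\xi-\E\bar\xi\|_{L^4}\le B/\sqrt{2p}$.
\end{lemma}
\begin{proof}
Scale to $B=1$, and let $Z_j$ be the centered variables. Then
$\E Z_j^4\le\E Z_j^2\le\frac14$, so
$\E(\sum_jZ_j)^4\le\frac p4+\frac{3p(p-1)}{16}\le\frac{p^2}4$.
\end{proof}

\begin{lemma}\label{le.arc}
Let $p\ge2$, let $\ba,\bb\in\mathcal S^{p-1}$ make an angle $\theta$, and let
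$\bv$ be uniform on $\mathcal S^{p-1}$. Then
\begin{align*}
\Prob\{\ba^T\bv>0,\ \bb^T\bv>0\}=\frac{\pi-\theta}{2\pi},\qquad
\E\big[\sigma(\ba^T\bv)\sigma(\bb^T\bv)\big]
=\frac{\sin\theta+(\pi-\theta)\cos\theta}{2\pi p}.
\end{align*}
\end{lemma}
\begin{proof}
Project $\bv$ onto a plane containing $\ba$ and $\bb$. In polar coordinates,
$\ba^T\bv=\tau\cos\alpha$ and $\bb^T\bv=\tau\cos(\alpha-\theta)$, where $\alpha$
is uniform and independent of $\tau$, and $\E\tau^2=2/p$. Both cosines are
positive exactly on the arc $\theta-\frac\pi2<\alpha<\frac\pi2$. Over this arc,
$2\cos\alpha\cos(\alpha-\theta)=\cos(2\alpha-\theta)+\cos\theta$ integrates to
$\sin\theta+(\pi-\theta)\cos\theta$.
\end{proof}

From now on, $\bv$ is uniform on $\sd$ and $s:=1/\sqrt{2d}$. For
$\bx,\bz\in\R^d$, define
\begin{align*}
D(\bx,\bz):=\Big(\E\big(\sigma(\bx^T\bv)-\sigma(\bz^T\bv)\big)^2\Big)^{1/2}.
\end{align*}
For $\bx,\bz\in\sd$, let $\rho(\bx,\bz):=2d\,\KRF(\bx^T\bz)$. By
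Lemma~\ref{le.arc}, the nonnegative functions $\sigma(\bx^T\bv)/s$ and
$\sigma(\bz^T\bv)/s$ of $\bv$ are unit vectors in $L^2(\mu)$ with inner product
$\rho(\bx,\bz)$. Thus, for $\bx,\bz\in\sd$,
\begin{align}\label{eq.rho}
0\le\rho(\bx,\bz)\le1,\qquad D(\bx,\bm0)=s,\qquad
D(\bx,\bz)=s\sqrt{2-2\rho(\bx,\bz)}.
\end{align}

\begin{lemma}\label{le.distance}
For $\bx,\bz\in\R^d$, we have $D(\bx,\bz)\ge\|\bx-\bz\|/(2\sqrt d)$.
Consequently, $\rho(\bx,\bz)\le1-\|\bx-\bz\|^2/4$ for $\bx,\bz\in\sd$.
\end{lemma}
\begin{proof}
Let $Y(\bv):=\sigma(\bx^T\bv)-\sigma(\bz^T\bv)$. Since
$\sigma(t)-\sigma(-t)=t$, we have $(\bx-\bz)^T\bv=Y(\bv)-Y(-\bv)$. Taking $L^2$
norms gives $\|\bx-\bz\|/\sqrt d\le2D(\bx,\bz)$. The second claim follows from
Eq.~\eqref{eq.rho}.
\end{proof}

\section{Proof of Proposition~\ref{prop.kernel} (One Value of the Kernel)}
\label{app.kernel}

\textbf{Step 1: estimate lengths.} For $\bx,\bz\in\R^d$, let
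$\Delta(\bx,\bz):=\big|\,\|\bu_{\bx}-\bu_{\bz}\|-D(\bx,\bz)\big|$. Since $\sigma$
is $1$-Lipschitz, $\|\bu_{\bx}-\bu_{\bz}\|^2$ is an average of $p_1$ i.i.d.\
variables in $[0,\|\bx-\bz\|^2]$, with mean $D(\bx,\bz)^2$. Note that
$|t-D|\le|t^2-D^2|/D$ for $t\ge0$ and $D>0$. For $\bx\ne\bz$,
Lemmas~\ref{le.mean} and~\ref{le.distance} therefore give
\begin{align}\label{eq.length}
\|\Delta(\bx,\bz)\|_{L^4}\le\frac{\|\bx-\bz\|^2}{D(\bx,\bz)\sqrt{2p_1}}
\le\frac{\|\bx-\bz\|}{s\sqrt{p_1}}.
\end{align}
The final bound also holds for $\bx=\bz$, where $\Delta=0$.

\textbf{Step 2: estimate the chord.} Now fix $\bx,\bz\in\sd$. Write
$\bu_{\bx}=\|\bu_{\bx}\|\,\ba$ and $\bu_{\bz}=\|\bu_{\bz}\|\,\bb$, where $\ba$
and $\bb$ are unit vectors with nonnegative entries. (For a zero vector, take the
first coordinate vector as its direction.) Set
\begin{align*}
\hat\ell:=\|\ba-\bb\|,\qquad \ell:=D(\bx,\bz)/s=\sqrt{2-2\rho(\bx,\bz)}.
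\end{align*}
Both lie in $[0,\sqrt2]$. Since $\bu_{\bm0}=\bm0$, Eq.~\eqref{eq.rho} gives
$\|s\ba-\bu_{\bx}\|=\Delta(\bx,\bm0)$ and $\|s\bb-\bu_{\bz}\|=\Delta(\bz,\bm0)$.
By the triangle inequality,
\begin{align*}
s\,|\hat\ell-\ell|=\big|\,\|s\ba-s\bb\|-D(\bx,\bz)\big|
\le\Delta(\bx,\bm0)+\Delta(\bz,\bm0)+\Delta(\bx,\bz).
\end{align*}
Since $\|\bx\|+\|\bz\|+\|\bx-\bz\|\le4$, Eq.~\eqref{eq.length} yields
\begin{align}\label{eq.chord}
s^2\,\|\hat\ell-\ell\|_{L^4}\le4/\sqrt{p_1}.
\end{align}

\textbf{Step 3: estimate the kernel.} Let $P(t):=\frac1\pi\arccos(t/2)$. Unit
vectors at an angle $\theta$ are at distance $t=2\sin(\theta/2)$, and then
$P(t)=(\pi-\theta)/(2\pi)$. On $[0,\sqrt2]$ we have $0\le P\le1$ and
$|P'|\le1/(\sqrt2\,\pi)\le1/4$.

Let $\hat\kappa:=\bu_{\bx}^T\bu_{\bz}\in[0,1]$ and
$\kappa:=\KRF(\bx^T\bz)\in[0,s^2]$. Let $\hat P$ be the fraction of indices
$k\le p_2$ for which $\ba^T\W[k]>0$ and $\bb^T\W[k]>0$. By the definitions,
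\begin{align*}
\bphi_{\bx}^T\bphi_{\bz}=\hat\kappa\,\hat P,\qquad
\KThree(\bx^T\bz)=\kappa\,P(\ell).
\end{align*}
(If $\bu_{\bx}$ or $\bu_{\bz}$ is zero, both sides of the first identity vanish.)
Hence
\begin{align*}
\big|\bphi_{\bx}^T\bphi_{\bz}-\KThree(\bx^T\bz)\big|
&\le\hat\kappa\,|\hat P-P(\hat\ell)|+P(\hat\ell)\,|\hat\kappa-\kappa|
+\kappa\,|P(\hat\ell)-P(\ell)|\\
&\le|\hat P-P(\hat\ell)|+|\hat\kappa-\kappa|+\tfrac14s^2\,|\hat\ell-\ell|.
\end{align*}
Given $\V$, the fraction $\hat P$ is an average of $p_2$ i.i.d.\ indicators, with
mean $P(\hat\ell)$ by Lemma~\ref{le.arc}. By the same lemma, $\hat\kappa$ is an
average of $p_1$ i.i.d.\ variables in $[0,1]$ with mean $\kappa$. We apply
Lemma~\ref{le.mean} to these two averages (conditionally on $\V$ for the first)
and Eq.~\eqref{eq.chord} to the last term. The $L^4$ norm of the sum is then at
most
\begin{align*}
\frac1{\sqrt{2p_2}}+\frac1{\sqrt{2p_1}}+\frac1{\sqrt{p_1}}\le\eta.
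\end{align*}
This proves Proposition~\ref{prop.kernel}. \qed

\section{Proof of Proposition~\ref{prop.eig} (Minimum Eigenvalue of
\texorpdfstring{$\mathbf K$}{K})}\label{app.eig}

\textbf{Step 1: separate the inputs.} Fix $\X_i$, and for $j\neq i$ let $\bm Y$
be the projection of $\X_j$ onto the hyperplane $\X_i^\perp$. Then
$\|\bm Y\|\le\|\X_i-\X_j\|$. The density of $\bm Y$ on the unit ball of this
$(d-1)$-dimensional space is proportional to the area element
$(1-\|\by\|^2)^{-1/2}$, which increases with $\|\by\|$. Since $\delta\le1$, the
substitution $\by\mapsto\delta\by$ gives
$\Prob\{\|\bm Y\|<\delta\}\le\delta^{d-1}=(qn)^{-2}$. By the union bound, with
probability at least $1-1/q^2$ we have $\|\X_i-\X_j\|\ge\delta$ for all $i\ne j$.
We work on this event.

\textbf{Step 2: take high powers.} The matrix
$\mathbf R:=[\rho(\X_i,\X_j)]_{i,j}$ is a Gram matrix of unit vectors in
$L^2(\mu)$. By the Schur product theorem, its entrywise powers
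$\mathbf R^{\circ k}$ are positive semi-definite. By Lemma~\ref{le.distance}, its
off-diagonal entries lie in $[0,e^{-\delta^2/4}]$. Let
$m:=\lfloor2\log(2n)/\delta^2\rfloor$, which is at least $1$ because $2\log2>1$.
For $k\ge m$ we have $(2k+2)\delta^2/4\ge\log(2n)$. Thus
$\mathbf R^{\circ(2k+2)}$ has unit diagonal and off-diagonal entries in
$[0,\frac1{2n}]$, and Gershgorin's theorem gives
\begin{align}\label{eq.powers}
\mathbf R^{\circ(2k+2)}\succeq\tfrac12\mathbf I\qquad\text{for all }k\ge m.
\end{align}

\textbf{Step 3: sum the tail.} Let $c_k:=\prod_{j=1}^k(1-\frac1{2j})$, so that
$c_k\to0$ and $\arcsin t=\sum_{k\ge0}\frac{c_k}{2k+1}t^{2k+1}$ on $[0,1]$. Since
$\pi-\arccos t=\frac\pi2+\arcsin t$, the definition of $\KThree$ gives
\begin{align}\label{eq.series}
\mathbf K=\frac{\mathbf R}{8d}
+\frac1{4\pi d}\sum_{k\ge0}\frac{c_k}{2k+1}\,\mathbf R^{\circ(2k+2)}.
\end{align}
We have $\frac{c_k}{2k+1}\ge\frac{c_k}{2k+2}=c_k-c_{k+1}$, so
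$\sum_{k\ge m}\frac{c_k}{2k+1}\ge c_m$. We also have
$(1-\frac1{2j})^2\ge1-\frac1j$, so
$c_m^2\ge\frac14\prod_{j=2}^m(1-\frac1j)=\frac1{4m}$. Keeping only the terms with
$k\ge m$ in Eq.~\eqref{eq.series} and using Eq.~\eqref{eq.powers}, we obtain
\begin{align*}
\lmin(\mathbf K)\ge\frac{c_m}{8\pi d}\ge\frac1{16\pi d\sqrt m}
\ge\frac{\delta}{16\pi d\sqrt{2\log(2n)}}=\lambda.
\end{align*}
This proves Proposition~\ref{prop.eig}. \qed

\end{document}
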